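# Equalized Odds at Every Threshold via Head-Anchored Attribute Neighbourhood Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a classification head be made provably fair on a frozen, biased representation at no avoidable loss of accuracy? We study this question for a binary label, two protected groups, sub-Gaussian features in $\mathbb R^d$ and linear heads of bounded norm. Our benchmark is the best *shared* head, one that ignores an independent additive bias component whose subspace and distribution are unknown. We propose a Head-Anchored Attribute Neighbourhood (HAAN) loss and a stochastic algorithm, SHAAN. It returns a linear score plus independent noise, with equalized odds gap at most $\gamma$ at every threshold and cross-entropy at most $\epsilon$ above the benchmark. For fixed norm and sub-Gaussian constants it uses

$$d\,\gamma^{-4}\,\epsilon^{-O(\log(1/\gamma)/\log\log(1/\gamma))}$$

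samples. No Gaussianity, separation or identifiability of the bias is needed. For $\gamma=\epsilon$, the order of the exponent is optimal among statistical query algorithms, even those that output nonlinear scores. We also show in a Gaussian model that the sample-anchored weights of the RAAN loss can increase the gap.

## 1 Introduction

Pretrained encoders often carry information about sensitive attributes, and retraining them is expensive. Several methods therefore retrain only the classification head, using samples that have the same label but belong to different protected groups. Du et al. (2021) average the representations of such *attribute neighbours*. The RAAN loss of Qi, Ardeshir, Xu and Yang (2022) reweights them by a softmax of their similarity, in order to emphasize features common to the groups. Its guarantee is convergence to a stationary point, which says nothing about the fairness or accuracy of the resulting head.

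This leaves two questions. *Can attribute neighbours provably produce a fair head that is as accurate as one built from the common features? What does this cost when the location and form of the bias are unknown?*

A toy example shows the difficulty. Let the representation be an unknown rotation of $(Y+N,\ Y+N_A)$, where $Y=\pm1$ is the label, $A$ is the group and $N$ is Gaussian. Let the independent noises $N_0,N_1$ have mean zero and equal variances, but different shapes. Every linear head then passes every mean or covariance test of fairness. Yet cross-entropy training uses the second feature, so the error rates of the groups differ at some threshold. Comparing moment tensors of order $k$ would help, but they have $d^k$ entries, and the first difference may occur at any order.

We avoid locating the bias, by means of two ideas. First, we anchor the softmax weights at the *current head* instead of at a sample. The weighted difference between attribute neighbours is then orthogonal, in expectation, to every shared head. This gives a global guarantee although the penalty is nonconvex. Second, the iteration may end far from the best shared head, but then its loss is *lower* by a multiple of the squared distance. That surplus pays for enough noise to hide the bias that the penalty missed.

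Our contributions, for a binary label and two groups, are as follows.

- For sub-Gaussian features and bounded linear heads, SHAAN attains approximate equalized odds at all thresholds and competes with the best shared head. Its sample size is linear in $d$, and polynomial in each of $1/\epsilon$ and $1/\gamma$ when the other is fixed (Theorem 1).
- For $\gamma=\epsilon$ and $d=\lceil\epsilon^{-3}\rceil$, the statistical query complexity of this task is $\exp\big(\Theta(\log^2(1/\epsilon)/\log\log(1/\epsilon))\big)$ (Theorem 2 and Appendix A.3).
- In a Gaussian model, the population RAAN head is unfair at every temperature. At the temperature that makes the reweighted groups identical, it is less fair than plain group-balanced training (Proposition 1).

## 2 Related Work

**Bias Mitigation** Hardt et al. (2016) introduced equalized odds and enforced it by post-processing, which uses the attribute at prediction time. Agarwal et al. (2018) avoid this but assume a cost-sensitive classification oracle. Hou and Zhang (2024) give finite-sample fairness for attribute-blind classifiers, with accuracy bounds that require good estimates of the label and attribute posteriors. Woodworth et al. (2017) show, under an average-case hardness assumption, that competing with the best linear predictor with a fair sign is intractable. They propose a second-moment relaxation, and relaxations can leave substantial unfairness (Lohaus et al., 2020). We keep the distributional fairness requirement and restrict the benchmark instead.

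**Invariant Risk Minimization** Shared heads include the invariant predictors of the linear latent-feature model used to study IRM (Arjovsky et al., 2019; Rosenfeld et al., 2021). The closest algorithmic results are those of Chen et al. (2022), who use logarithmically many environments, and Wang et al. (2022), who use two. Both work in Gaussian models in which covariances expose the spurious subspace. They recover invariance to unseen environments, which we do not claim. Király et al. (2012) find common subspaces from cumulants. Without a separation assumption, even detecting one non-Gaussian direction is hard for statistical query algorithms (Diakonikolas et al., 2017). To our knowledge, Theorem 1 is the first guarantee against this benchmark with fixed polynomial running time in $d$ and neither Gaussianity nor separation.

**Stochastic Optimization and Moment Methods** Several of our tools are classical. Exponential reweighting of independent components is used in source separation (Yeredor, 2000). Following a direction that correlates with the error, without being a gradient, is the principle of GLM-tron (Kakade et al., 2011). Moment matching implies closeness after smoothing (see Wu and Yang, 2020). Our lower bound adapts the hidden-direction method of Diakonikolas et al. (2017).

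## 3 Head-Anchored Attribute Neighbourhood (HAAN) Loss

### 3.1 Notations

Let $(Z,Y,A)\sim P$, where $Z\in\mathbb R^d$ is the frozen representation, $Y\in\{\pm1\}$ and $A\in\{0,1\}$. Each cell $(y,a)$ has positive probability, and $P_{y,a}$ is the law of $Z$ in it. We can sample from $P$ and from each cell. Heads lie in $\mathcal W=\{w:\|w\|\le R\}$ with $R\ge1$. An intercept can be included as a constant coordinate. Write $|u|_P=(\mathbb E\langle u,Z\rangle^2)^{1/2}$.

**Assumption 1.** There is a known $\kappa\ge1$ such that $|u|_P\le\kappa\|u\|$ for all $u$. Moreover, for every cell and every $u$ with $|u|_P>0$,
$$\mathbb E_{P_{y,a}}\exp\big(\langle u,Z\rangle^2/(\kappa|u|_P)^2\big)\le2 .$$

A *score* $f$ is a real function of $Z$ and of independent randomness. It does not see $A$. With $\ell(s)=\log(1+e^{-s})$, define
$$L(f)=\mathbb E\,\ell(Yf),\qquad \Delta(f)=\max_y\sup_{t\in\mathbb R}\big|P_{y,0}(f>t)-P_{y,1}(f>t)\big| .$$
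Every classifier obtained by thresholding $f$ has $\Delta\mathrm{EO}\le2\Delta(f)$ in the metric of Qi et al. We identify a head $w$ with the score $\langle w,Z\rangle$.

**Definition 1.** A head $w^*$ is *shared* if each $P_{y,a}$ is the law of a sum $C_y+B_{y,a}$ of independent vectors, where the law of $C_y$ does not depend on $a$ and $\langle w^*,B_{y,a}\rangle=0$ almost surely. Let $L^*$ be the infimum of $L$ over shared heads in $\mathcal W$.

Shared heads have $\Delta=0$. The zero head is shared, so $L^*\le\log2$ for every $P$. As an example, let $Z=M(c,s)$ for an unknown invertible matrix $M$, with core features $c$ independent of $(s,A)$ given $Y$. Then every linear function of $c$ is shared, however the spurious features $s$ depend on the label and group.

### 3.2 HAAN Objective

A *neighbour pair* of class $y$ consists of independent $Z\sim P_{y,0}$ and $Z'\sim P_{y,1}$. For an inverse temperature $\beta\in[-1,1]$, put
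$$V=e^{\beta\langle w,Z+Z'\rangle}(Z-Z'),\qquad v_y(w,\beta)=\mathbb EV. \tag{1}$$
Up to a positive factor, $v_y$ is the difference between the softmax-weighted means of the two groups, under weights proportional to $e^{\langle\beta w,z\rangle}$. RAAN uses weights of the same form with a sample $z_i/\tau$ as the anchor in place of $\beta w$.

The HAAN loss is $L(w)+\frac\lambda2U(w)$, where
$$U(w)=\frac14\sum_{y=\pm1}\int_{-1}^1\langle w,v_y(w,\beta)\rangle^2\,d\beta. \tag{2}$$
When differentiating (2) we hold the weights fixed. This matters because $v_y(w,\beta)$ is orthogonal to every shared head (Lemma 1), whereas the full gradient of $U$ need not be.

## 4 Stochastic Optimization for HAAN (SHAAN)

Let $\xi$ have the Jackson density $\frac3{8\pi}\big(\frac{\sin(s/4)}{s/4}\big)^4$. It has mean zero and variance 12, and its characteristic function vanishes outside $[-1,1]$. Put $f_{w,\sigma}=\langle w,Z\rangle+\sigma\xi$. Since $\ell''\le1/4$,
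$$L(f_{w,\sigma})\le L(w)+\tfrac32\sigma^2. \tag{3}$$

**Algorithm 1: SHAAN**

*Input:* penalty $\lambda$, step size $\eta$, horizon $T$, noise levels $\mathcal S$, validation size $m$.

*First stage.* Make $\lceil\log_2(2/\delta)\rceil$ independent runs and store all iterates. Each run starts at $w_1=0$ and repeats the following for $t=1,\dots,T$.

1. Draw $(Z,Y)\sim P$, a uniform $y\in\{\pm1\}$ and a uniform $\beta\in[-1,1]$.
2. Draw two independent neighbour pairs of class $y$, and form $V_1,V_2$ by (1) at $w_t$.
3. Set $g_t=Y\ell'(Y\langle w_t,Z\rangle)Z+\lambda\langle w_t,V_1\rangle V_2$.
4. Let $w_{t+1}$ be the projection of $w_t-\eta g_t$ onto $\mathcal W$.

*Second stage.* Draw $m$ fresh samples from $P$ and from each cell. Estimate $L(w)$ and $\Delta(f_{w,\sigma})$ empirically for every stored $w$ and every $\sigma\in\mathcal S$. Among candidates with $\widehat\Delta\le3\gamma/4$, return an $f_{w,\sigma}$ minimizing $\widehat L(w)+\frac32\sigma^2$. If there is none, return zero.

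Write $k_\gamma=\log(1/\gamma)/\log\log(1/\gamma)$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\epsilon\in(0,\frac12]$, $\gamma\in(0,\frac1{16}]$, $\delta\in(0,1)$. With the parameters of Appendix A.1, SHAAN uses*
$$n\le d\,\gamma^{-4}\epsilon^{-Ck_\gamma}\log(2/\delta)$$
*samples and $\mathrm{poly}(n)$ arithmetic operations, where $C$ depends only on $\kappa$ and $R$. With probability at least $1-\delta$, its output satisfies*
$$\Delta(f)\le\gamma\qquad\text{and}\qquad L(f)\le L^*+\epsilon .$$

**Remark:** The algorithm does not know the decomposition in Definition 1 or the dimension of the bias. The two groups may agree on any number of moments, and the features may be discrete. The output need not be close to a shared head.

## 5 Comparisons and Lower Bounds

### 5.1 Comparison with RAAN

The population RAAN loss draws an anchor $Z$ from a uniformly chosen cell $(y,a)$. It evaluates the loss on a neighbour drawn from $P_{y,1-a}$ reweighted by $e^{\langle Z,\cdot\rangle/\tau}$. Let $w_\tau$ be its minimizer over $\mathbb R^d$, so that $w_\infty$ is plain group-balanced training. Here we apply these weights to unnormalized features, whereas the convergence proof of Qi et al. normalizes them.

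**Proposition 1.** *Let $P_{y,a}=N(y\mu+(2a-1)\nu,I)$, where $\mu,\nu$ are linearly independent and $\langle\mu,\nu\rangle>0$. Then $\Delta(w_\tau)>0$ for all $\tau\in(0,\infty]$. At $\tau=1$ the reweighted groups are identical within each class, yet $\Delta(w_1)>\Delta(w_\infty)$. With the squared loss, $\Delta(w_\tau)>\Delta(w_\infty)$ for every finite $\tau>0$.*

Once the weights hide the difference between the groups, nothing discourages the head from using the direction $\nu$. In the same model every head orthogonal to $\nu$ is shared, so Theorem 1 competes with all such heads in $\mathcal W$.

### 5.2 Comparison with Statistical Query Methods

A statistical query algorithm (Kearns, 1998) adaptively submits a cell $(y,a)$ and a function $\chi:\mathbb R^d\to[-1,1]$. It receives $\mathbb E_{P_{y,a}}\chi$ up to an adversarial error bounded by the *tolerance*.

**Theorem 2.** *There are absolute constants $\kappa,c,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$, $R=1$ and $d=\lceil\epsilon^{-3}\rceil$. Let a randomized algorithm make at most $\epsilon^{-ck_\epsilon}$ queries of tolerance $\epsilon^{ck_\epsilon}$ and output an arbitrary score $f$. Then there are a distribution with equally likely cells satisfying Assumption 1, and a valid oracle, for which*
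$$\Pr\big[\Delta(f)\le\epsilon\text{ and }L(f)\le L^*+\epsilon\big]\le\tfrac12 .$$

**Remark:** SHAAN has a statistical query implementation with polynomial overhead (Appendix A.3). For $\gamma=\epsilon$, its exponent therefore has the optimal order in this model.

## 6 Conclusion

For sub-Gaussian representations, anchoring neighbourhood weights at the head yields approximate equalized odds at all thresholds, with nearly the loss of the best shared head. The sample size is linear in the dimension. When the two tolerances are equal, the order of the exponent is optimal for statistical queries. The results are theoretical, and the constants grow quickly with $\kappa$ and $R$. They do not cover trainable encoders, or competition with heads that are fair without being shared.

## Appendix A: Theoretical Analysis of SHAAN

Call a variable $X$ *$r$-sub-Gaussian* if $\mathbb Ee^{X^2/r^2}\le2$. For $s\ge0$ this implies
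$$\mathbb E|X|\le r,\quad \mathbb EX^4\le2r^4,\quad \mathbb Ee^{s|X|}\le2e^{s^2r^2/4},\quad \Pr(|X|>s)\le2e^{-s^2/r^2}. \tag{4}$$
Put $b=\kappa^2R$. For $w\in\mathcal W$, the variable $\langle w,Z\rangle$ is $b$-sub-Gaussian in each cell and under $P$.

### A.1 Proof of Theorem 1

We first state four lemmas, which are proved in A.2. In all of them $w^*\in\mathcal W$ is a fixed shared head.

**Lemma 1.** *For all $w,y,\beta$, we have $\langle w^*,v_y(w,\beta)\rangle=0$.*

**Lemma 2.** *There is $\alpha=\alpha(\kappa,R)\in(0,\frac1{16}]$ such that, for $w\in\mathcal W$,*
$$\langle\nabla L(w),w-w^*\rangle\ge L(w)-L(w^*)+\alpha|w-w^*|_P^2 .$$

**Lemma 3.** *Let $\lambda\ge1$ and $G=C_1\lambda\sqrt d$ for a suitable $C_1=C_1(\kappa,R)$. Take $T=\lceil(24RG/\epsilon)^2\rceil$ and $\eta=R/(G\sqrt T)$. With probability at least $1/2$, a run contains an iterate $w$ with*
$$L(w)+\alpha|w-w^*|_P^2+\lambda U(w)\le L(w^*)+\epsilon/4. \tag{5}$$

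The next lemma is the key step. When $U(w)$ is small, noise of only a fraction of $|w-w^*|_P$ makes the score fair.

**Lemma 4.** *Let $w\in\mathcal W$, let $r>0$ satisfy $\kappa|w-w^*|_P\le r\le2b$, let $K\ge2b$, and let $k\ge16K^2$ be an integer. Put $C_2=4e^{b^2+2b}$. For every $\sigma\ge r/K$,*
$$\pi\,\Delta(f_{w,\sigma})\le C_2\Big(\frac{3K}r\Big)^k\sqrt{U(w)}+8\Big(\frac{4K}{\sqrt k}\Big)^k .$$

*Parameters.* Set
$$K=\max\{2b,\kappa\sqrt{6/\alpha}\},\qquad k=\big\lceil\max\{(4K)^4,16k_\gamma\}\big\rceil,\qquad \lambda=\Big(\frac{2C_2}\gamma\Big)^2\Big(\frac{9K^2}\epsilon\Big)^k .$$
Take $T,\eta$ from Lemma 3, and let $\mathcal S$ consist of the integer powers of two in $[\sqrt\epsilon/K,1]$. Since $k_\gamma\ge\sqrt{\log(1/\gamma)}$, we have $k\log k\ge8\log(1/\gamma)$. Hence
$$8(4K/\sqrt k)^k\le8k^{-k/4}\le8\gamma^2\le\gamma/2. \tag{6}$$

*A good candidate exists.* Fix a shared $w^*\in\mathcal W$ with $L(w^*)\le L^*+\epsilon/16$. With probability at least $1-\delta/2$, some stored $w$ satisfies (5). The right side of (5) is less than 1, so $U(w)\le1/\lambda$.

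Put $r=\max\{\kappa|w-w^*|_P,\sqrt\epsilon\}\le2b$, and choose $\sigma\in\mathcal S\cap[r/K,2r/K]$. Lemma 4 and (6) give $\Delta(f_{w,\sigma})\le\gamma/\pi\le\gamma/2$. The choice of $K$ gives
$$\tfrac32\sigma^2\le6r^2/K^2\le\alpha|w-w^*|_P^2+\epsilon/16 .$$
By (5), therefore, $L(w)+\frac32\sigma^2\le L^*+3\epsilon/8$.

*Selection.* Let $N_c$ be the number of candidates, and take $m=\lceil C'\min(\epsilon,\gamma)^{-2}\log(2N_c/\delta)\rceil$ with $C'=C'(\kappa,R)$ large enough. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the noisy scores, and sub-Gaussian concentration to the losses. With probability at least $1-\delta/2$, all estimates of $\Delta$ are accurate to $\gamma/4$ and all estimates of $L$ to $\epsilon/4$.

The good candidate is then accepted. The selected candidate has $\Delta\le\gamma$, and by (3) its loss is at most $L^*+7\epsilon/8$.

Finally, $T=O\big(d\gamma^{-4}(9K^2/\epsilon)^{2k}\epsilon^{-2}\big)$ and $k=O(k_\gamma)$, with constants depending on $\kappa,R$. As $\epsilon\le1/2$, this gives the sample bound. Both stages take $\mathrm{poly}(n)$ operations. ∎

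### A.2 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Realize the pair as $Z=C+B$ and $Z'=C'+B'$, with all four vectors independent and $C,C'$ identically distributed. Then
$$\langle w^*,V\rangle=\langle w^*,C-C'\rangle\,e^{\beta\langle w,C+C'+B+B'\rangle}.$$
This variable is integrable by (4). Exchanging $C$ and $C'$ preserves the joint law and reverses its sign, so its mean is zero. ∎

**Proof of Lemma 2.** Put $s=b\sqrt{\log(32\kappa^4)}$ and $X=\langle w-w^*,Z\rangle$. Let $E$ be the event that both $|\langle w,Z\rangle|$ and $|\langle w^*,Z\rangle|$ are at most $s$. By (4), $\Pr(E^c)\le1/(8\kappa^4)$ and $\mathbb EX^4\le2\kappa^4(\mathbb EX^2)^2$. Cauchy–Schwarz gives $\mathbb E[X^2\mathbf 1_E]\ge\frac12\mathbb EX^2$.

On $[-s,s]$ we have $\ell''\ge e^{-s}/4$. Taylor's theorem on $E$ and convexity on $E^c$ give the claim with $\alpha=e^{-s}/16$. ∎

**Proof of Lemma 3.** By (4) and Cauchy–Schwarz, $\mathbb E\langle w,V\rangle^2$ and the second moment of each coordinate of $V$ are bounded in terms of $\kappa,R$. The bounds are uniform in $w\in\mathcal W$, $y$ and $\beta$. Since $V_1,V_2$ are independent given $(w_t,y,\beta)$, we get $\mathbb E[\|g_t\|^2\mid w_t]\le G^2$.

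Let $\bar g_t=\mathbb E[g_t\mid w_t]=\nabla L(w_t)+\lambda\,\mathbb E_{y,\beta}[\langle w_t,v_y\rangle v_y]$. Lemmas 1 and 2 give
$$\langle\bar g_t,w_t-w^*\rangle\ge L(w_t)-L(w^*)+\alpha|w_t-w^*|_P^2+\lambda U(w_t). \tag{7}$$
Projection is nonexpansive, so
$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-2\eta\langle g_t,w_t-w^*\rangle+\eta^2\|g_t\|^2 .$$
Summing over $t$ shows that the average of the left side of (7) is at most
$$\frac{R^2}{2\eta T}+\frac\eta{2T}\sum_t\|g_t\|^2+\Big|\frac1T\sum_t\langle\bar g_t-g_t,w_t-w^*\rangle\Big| .$$
The last sum consists of martingale differences with second moments at most $4R^2G^2$. The displayed nonnegative variable thus has mean at most $3RG/\sqrt T\le\epsilon/8$. By Markov's inequality it is at most $\epsilon/4$ with probability at least $1/2$, and then some iterate satisfies (5). ∎

**Proof of Lemma 4.** Fix $y$ and drop it from the notation. Put $u=w-w^*$.

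*Step 1: isolating the bias.* The independent vectors $C$ and $B_a$ are integrable, because their sum is. Since $\langle w^*,B_a\rangle=0$, in group $a$ we have
$$\langle w,Z\rangle=X+N_a,\qquad X=\langle w,C\rangle-\langle u,\mathbb EC\rangle,\qquad N_a=\langle u,B_a+\mathbb EC\rangle .$$
The two terms are independent, and the law of $X$ does not depend on $a$. Also $N_a=\mathbb E[\langle u,Z\rangle\mid B_a]$, so $N_a$ is $r$-sub-Gaussian by Jensen's inequality.

*Step 2: real temperatures.* Let $M_a$ and $m_a$ be the moment generating functions of $X+N_a$ and $N_a$. Then $M_0/M_1=m_0/m_1$ on the real line, and
$$\langle w,v(w,\beta)\rangle=M_0'M_1-M_0M_1'=M_0M_1\,\big(\log(m_0/m_1)\big)'.$$
On $[-1,1]$, Jensen's inequality and (4) give $M_a\ge e^{-b}$ and $m_a\le2e^{b^2}$. Integrating from 0 and using Cauchy–Schwarz yields $|\log(m_0/m_1)|\le2e^{2b}\sqrt{U(w)}$. Hence $|m_0-m_1|\le C_2\sqrt{U(w)}$ on $[-1,1]$.

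*Step 3: continuation.* The entire function $H(\zeta)=(m_0-m_1)(\zeta/r)$ satisfies $H(0)=0$ and $|H(\zeta)|\le4e^{|\zeta|^2/4}$. Cauchy's estimate at radius $\sqrt{2j}$ bounds its $j$th Taylor coefficient by $4(e/(2j))^{j/2}$.

Let $H_k$ be its Taylor polynomial of degree $k$. Since $K\sqrt{e/(2k)}\le1/2$, summing a geometric series gives
$$|H(\zeta)-H_k(\zeta)|\le4\big(|\zeta|\sqrt{e/(2k)}\big)^k\qquad(|\zeta|\le K). \tag{8}$$
By Step 2 and (8), $|H_k|\le C_2\sqrt{U(w)}+4\big(r\sqrt{e/(2k)}\big)^k$ on $[-r,r]$.

Bernstein's growth inequality says that a polynomial of degree $k$ bounded by 1 on $[-1,1]$ has modulus at most $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^k$ at $\zeta\in\mathbb C$. Since $K\ge r$, passing from $[-r,r]$ to the disc $|\zeta|\le K$ costs a factor of at most $(3K/r)^k$. Using (8) again, and $3\sqrt{e/2}<4$, we obtain
$$\sup_{|\zeta|\le K}|H(\zeta)|\le h:=C_2(3K/r)^k\sqrt{U(w)}+8(4K/\sqrt k)^k .$$
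The Schwarz lemma improves this to $|H(\zeta)|\le h|\zeta|/K$ on the disc.

*Step 4: smoothing.* The characteristic functions of $f_{w,\sigma}$ in the two groups vanish for $|t|>1/\sigma$. For $|t|\le1/\sigma\le K/r$ they differ by at most $|H(irt)|$. By Fourier inversion, the two distribution functions differ everywhere by at most
$$\frac1{2\pi}\int_{-1/\sigma}^{1/\sigma}\frac{|H(irt)|}{|t|}\,dt\le\frac{hr}{\pi K\sigma}\le\frac h\pi .\qquad∎$$

### A.3 Statistical Query Implementation

Suppose the cells are equally likely. Given $(w_t,y,\beta)$, the mean of $g_t$ is a polynomial of degree at most four in $O(d)$ cell averages of functions with bounded second moments. Truncating such a function at level $M$, rescaling it, and querying with tolerance $M^{-2}$ estimates its mean to $O(1/M)$.

A choice $M=\mathrm{poly}(d,\lambda,1/\epsilon)$ makes the update error at most $\epsilon/(32R)$. After enlarging $C_1$, this adds at most $\epsilon/16$ in (5), which the proof in A.1 can absorb. In the second stage, losses are estimated by the same truncation. Each noisy score has bounded second moment and density at most $1/\sigma$, so $\mathrm{poly}(1/\epsilon,1/\gamma)$ threshold queries determine its gap to $\gamma/4$.

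## Appendix B: Proof of Theorem 2

### B.1 The Construction

Write $x=z_1$, and let $\phi$ be the standard Gaussian density. Put $\rho=\sqrt\epsilon$ and $\omega=c_0/\rho$, where the absolute constant $c_0\in(0,1]$ is fixed in Lemma 7. Let $p_0$ be the density of $N(0,1/2)$. Throughout, $\epsilon$ is sufficiently small.

**Lemma 5.** *For each integer $k\ge2$ there is an even density $p_1$ with $|p_1-p_0|\le p_0/2$ and characteristic function $e^{-t^2/4}(1+\psi(t))$. The function $\psi$ is even and entire, $\psi(0)=0$, and $\psi'$ has zeros of order at least $k$ at $0$ and $\pm c_0$. Moreover $k^{-C_3k}\le\psi(c_0)\le1$, where $C_3$ depends only on $c_0$.*

Take $k=\lfloor c'k_\epsilon\rfloor$, with $c'>0$ small enough that $\psi(c_0)\ge\epsilon^{1/3}$. Define the finite measures
$$Q_0=\big(1+\tfrac14\cos\omega x\big)\phi(z)\,dz,\qquad Q_\circ=\big(1+\tfrac{1+\psi(c_0)}4\cos\omega x\big)\phi(z)\,dz .$$
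For a unit vector $v$ with first coordinate $\rho$, define the positive measure
$$D_v=\big(1+\tfrac14e^{c_0^2/2}\cos\langle\omega e_1+c_0v,z\rangle\big)\,N(0,I-\tfrac12vv^\top)(dz).$$
Let $p_a^v$ be the law of $sv$ for $s\sim p_a$. Note that $(I-\frac12vv^\top)(\omega e_1+c_0v)=\omega e_1$. It follows that $D_v*p_0^v$ and $Q_0$ both have Fourier transform
$$\sum_{j=-1}^1b_je^{-\|u-j\omega e_1\|^2/2},\qquad b_0=1,\quad b_{\pm1}=\tfrac18 .$$
Thus $Q_0=D_v*p_0^v$. Put $Q_v=D_v*p_1^v$, so that $Q_0/2\le Q_v\le3Q_0/2$.

Let $P^v$ have equally likely cells with
$$P^v_{y,0}\propto e^{yx/2}Q_0,\qquad P^v_{y,1}\propto e^{yx/2}Q_v .$$
Define $P^\circ$ in the same way, with $Q_\circ$ in place of $Q_v$. Each $P^v$ has three properties.

1. Each cell density is within absolute constant factors of that of $N(ye_1/2,I)$. So Assumption 1 holds with an absolute $\kappa$.
2. Exponential tilting commutes with convolution. So every head orthogonal to $v$ is shared, including $e_1-\rho v\in\mathcal W$.
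3. The measures $Q_0,Q_v$ are symmetric, so the normalizing constants do not depend on $y$. Hence $\Pr(Y=1\mid Z)=S(x)$, where $S(s)=1/(1+e^{-s})$.

Let $N=\lfloor(2\epsilon)^{-k}\rfloor$. Since $\log N=o(d\epsilon^2)$, Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_N\perp e_1$ whose pairwise inner products are at most $\epsilon$ in absolute value. Put $v_i=\rho e_1+\sqrt{1-\rho^2}\,u_i$. Then $|\langle v_i,v_l\rangle|\le2\epsilon$ for $i\ne l$.

**Lemma 6.** *There is an absolute $C_4$ such that, for every cell and every $|\chi|\le1$,*
$$\sum_{i=1}^N\big(\mathbb E_{P^{v_i}_{y,a}}\chi-\mathbb E_{P^\circ_{y,a}}\chi\big)^2\le C_4 .$$

**Lemma 7.** *Let $J(s)=(1-|s|)_+\cos\omega s$. There are absolute $c_0,c_1>0$ such that, if $L(f)\le L^*+\epsilon$ under some $P^v$, then*
$$\mathbb E_{P^\circ_{1,1}}J(f)-\mathbb E_{P^\circ_{1,0}}J(f)\ge c_1\psi(c_0).$$

### B.2 Completing the Proof

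Allow $N^{1/4}$ queries of tolerance $N^{-1/4}$. The oracle for $P^{v_i}$ returns the value under $P^\circ$ whenever this is valid, and the true value otherwise.

Fix the algorithm's random seed, and let $f$ be its output when all answers are the values under $P^\circ$. Append the query $\chi(z)=\mathbb E[J(f)\mid Z=z]$ on cell $(1,1)$. By Lemma 6, each answer is invalid for at most $C_4N^{1/2}$ indices. So for at least half of the indices $i$, all these answers are valid and the algorithm outputs $f$.

Suppose $f$ met both requirements under such a $P^{v_i}$. By Lemma 7, the means of $J(f)$ in its cells $(1,1)$ and $(1,0)$ would differ by at least $c_1\epsilon^{1/3}-N^{-1/4}$. Integration by parts bounds the same difference by
$$\Delta(f)\int|J'|\le\epsilon(2+\omega)=O(\sqrt\epsilon).$$
As $N^{-1/4}\le\epsilon$, this is a contradiction. Averaging over the seed gives an index with success probability at most $1/2$. Finally, $N^{1/4}\ge\epsilon^{-ck_\epsilon}$ for an absolute $c>0$. ∎

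### B.3 Proofs of Lemmas 5–7

**Proof of Lemma 5.** Let
$$\psi_0(t)=\int_0^ts^{2k+1}(c_0^2-s^2)^ke^{s^2/8}\,ds .$$
This function is even, and its derivative has the required zeros. Substituting for $s^2$ and integrating by parts gives $\psi_0(t)=q(t)e^{t^2/8}-q(0)$. Here $q$ is a real even polynomial of degree $4k$ with coefficients bounded by $k^{O(k)}$. Thus
$$e^{-t^2/4}\psi_0(t)=q(t)e^{-t^2/8}-q(0)e^{-t^2/4}. \tag{9}$$
The inverse Fourier transform of $t^je^{-t^2/8}$ is, up to a bounded factor, the $j$th derivative of $e^{-2s^2}$. Cauchy's estimate on a unit circle bounds this derivative by $j!\,e^6e^{-s^2}$. So (9) is the transform of a real even function $p$ with $|p|\le k^{C''k}p_0$ for an absolute $C''$. It has $\int p=\psi_0(0)=0$.

Take $p_1=p_0+p/(2k^{C''k})$ and $\psi=\psi_0/(2k^{C''k})$. The beta integral gives
$$\psi_0(c_0)\ge\frac{c_0^{4k+2}\,k!^2}{2\,(2k+1)!},$$
which proves the lower bound. The upper bound follows from $e^{-c_0^2/4}\psi(c_0)\le\|p_1-p_0\|_1\le1/2$. ∎

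**Proof of Lemma 6.** Only cells with $a=1$ differ. For $j\in\{-1,0,1\}$, define $h_j:\mathbb R\to\mathbb C$ by
$$h_j\phi=e^{j^2c_0^2/2}\,\big[e^{ijc_0s}(p_1-p_0)\big]*\big[e^{-ijc_0s}p_0\big]-\psi(jc_0)\phi .$$
Since $p_0*p_0=\phi$, we have $|h_j|\le2$. The transform of $h_j\phi$ is $e^{-t^2/2}(\psi(t+jc_0)-\psi(jc_0))$, which is $O(t^{k+1})$ at zero. So $h_j$ has no Hermite component of degree at most $k$.

The transform of $Q_v-Q_\circ$ is
$$\sum_jb_je^{-\|u-j\omega e_1\|^2/2}\big(\psi(\langle u,v\rangle)-\psi(jc_0)\big).$$
Because $\langle\omega e_1,v\rangle=c_0$, this means that
$$Q_v-Q_\circ=\sum_jb_je^{-ij\omega x}h_j(\langle v,z\rangle)\,\phi(z)\,dz. \tag{10}$$

Fix $j$. Normalized Hermite polynomials of degree $l$ along $v$ and $v'$ have inner product $\langle v,v'\rangle^l$, and different degrees are orthogonal. The Gram matrix of the $N$ functions $h_j(\langle v_i,\cdot\rangle)$ in $L^2(\phi)$ therefore has diagonal entries at most 4, and other entries at most $4(2\epsilon)^k$ in modulus. Its operator norm is at most 8.

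The function $\chi e^{yx/2}e^{-ij\omega x}$ has norm at most $e^{1/4}$ in $L^2(\phi)$. So (10) gives
$$\sum_{i=1}^N\Big|\int\chi e^{yx/2}\,d(Q_{v_i}-Q_\circ)\Big|^2=O(1).$$
Apply this to $\chi$ and to the constant 1, which controls the normalizing constants. These constants are at least $1/4$, so the bound passes to the normalized expectations. ∎

**Proof of Lemma 7.** By properties 2 and 3 and $\ell''\le1/4$,
$$L^*\le L(e_1-\rho v)\le L(e_1)+O(\epsilon).$$
The excess $L(f)-L(e_1)$ is the mean Kullback–Leibler divergence between Bernoulli laws with parameters $S(x)$ and $S(f)$. Write $\mathbb E_+$ for expectation under $N(e_1/2,I)$. Pinsker's inequality and property 1 give $\mathbb E_+|S(f)-S(x)|=O(\rho)$.

Since $J$ is supported on $[-1,1]$, the function $J\circ S^{-1}$ is $O(\omega)$-Lipschitz. Hence
$$\mathbb E_+|J(f)-J(x)|\le C_5\omega\rho=C_5c_0, \tag{11}$$
where $C_5$ is absolute and does not depend on $c_0\le1$.

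Put $\bar c=\mathbb E_+\cos\omega x$. Relative to $N(e_1/2,I)$, the density of $P^\circ_{1,1}-P^\circ_{1,0}$ is
$$\frac{\psi(c_0)\,(\cos\omega x-\bar c)}{4\,(1+\bar c/4)\,\big(1+(1+\psi(c_0))\bar c/4\big)},$$
and the denominator lies in $(0,8]$. As $\omega\to\infty$, the Riemann–Lebesgue lemma gives
$$\mathbb E_+[J(x)(\cos\omega x-\bar c)]\to a_0:=\tfrac12\mathbb E_+(1-|x|)_+>0 .$$
Fix $c_0\le1$ with $2C_5c_0\le a_0/4$. For small $\epsilon$, (11) gives $\mathbb E_+[J(f)(\cos\omega x-\bar c)]\ge a_0/2$. This proves the lemma with $c_1=a_0/16$. ∎

## Appendix C: Proof of Proposition 1

Put $\beta=1/\tau$. Reweighting a Gaussian with identity covariance by $e^{\beta\langle Z,\cdot\rangle}$ shifts its mean by $\beta Z$. After averaging over anchors, the neighbours in cell $(y,a)$ have law
$$N\big((1+\beta)y\mu+(1-\beta)(2a-1)\nu,\ (1+\beta^2)I\big).$$
This does not depend on $a$ when $\beta=1$.

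The signed feature $yZ$ of a neighbour is an equal mixture of two Gaussians with means $(1+\beta)\mu\pm(1-\beta)\nu$. The loss is strictly convex and coercive, so it has a unique minimizer $w$. Let $n_\pm$ be the mean of $|\ell'|$ under the two components. By Stein's identity, stationarity says that $w$ is a positive multiple of
$$\mu-t\nu,\qquad t=\frac{(1-\beta)(n_--n_+)}{(1+\beta)(n_-+n_+)} .$$
Since $|\ell'|$ is strictly decreasing, $t$ has the sign of $(1-\beta)^2\langle w,\nu\rangle$. If $\langle w,\nu\rangle\le0$, then $t\le0$ and so $\langle\mu-t\nu,\nu\rangle>0$, a contradiction. Thus $\langle w,\nu\rangle>0$ and $t\ge0$, with $t=0$ exactly when $\beta=1$.

On the original distribution,
$$\Delta(w)=2\Phi(\langle w,\nu\rangle/\|w\|)-1,$$
where $\Phi$ is the standard normal distribution function. This is positive, and strictly decreasing in $t$ because $\mu,\nu$ are linearly independent. The claims for cross-entropy follow.

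For the squared loss, the Sherman–Morrison formula shows that the minimizer is a positive multiple of $\mu-t\nu$ with
$$t=\frac{h\langle\mu,\nu\rangle}{1+h\|\nu\|^2},\qquad h=\frac{(1-\beta)^2}{1+\beta^2}.$$
Again $\langle w,\nu\rangle>0$. The value of $t$ increases with $h$, and $h<1$ for $\beta>0$ while $h=1$ for $\beta=0$. So the gap is strictly larger at every finite temperature. ∎
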